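\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}_m}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hx}{\hat{x}}

\title{Description Complexity of Correlated Regular Values\\ in Multi-Item Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidder with correlated values for $m$ items can take $2^{\Omega(m)}$ bits to describe, even if the description is only used to design an auction. We show that $\Theta(m)$ bits are necessary and sufficient when the values are jointly regular in the sense of Caplin and Nalebuff, a class that includes all log-concave distributions. For any fixed accuracy and any fixed number of additive bidders, the descriptions can be turned in polynomial time into an approximately Bayesian incentive compatible auction with nearly optimal revenue. Each description records only how every item is distributed jointly with a constant number of random items. As a consequence, the auction can be learned from take-it-or-leave-it offers alone, and the pricing query complexity is $\tilde{\Theta}(m)$.
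\end{abstract}

\section{Introduction}

A distribution of values for $m$ items is \emph{jointly regular} if it has a density $f$ on a $d$-dimensional affine subspace of $\R^m$, for some $0\le d\le m$, such that
\begin{equation}\label{eq:regular}
f^{-1/(d+1)} \text{ is convex,}
\end{equation}
where the function is $+\infty$ at points with $f=0$. This condition is familiar from the work of Caplin and Nalebuff \cite{CN91} on differentiated products. It is preserved by linear maps \cite{Bor75}, and it makes the value of every bundle regular in the sense of Myerson \cite{Mye81}. For $m=1$ it is sufficient, though not necessary, for Myerson regularity. It allows arbitrarily strong correlation, and it covers:
\begin{itemize}
\item all log-concave distributions, such as a uniform distribution on a convex body, or a Gaussian with any covariance restricted to a convex set;
\item feature models $v_i=\langle w_i,\xi\rangle$ with a log-concave taste vector $\xi$ of any dimension;
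\item heavy-tailed distributions such as the Pareto density $f(v)\propto(1+\sum_i v_i)^{-(m+1)}$ on $\R^m_+$, under which every item has an equal-revenue tail and an infinite mean.
\end{itemize}

Paes Leme, Sivan, Teng and Worah \cite{PSTW23b} showed that, for one item, regularity makes a distribution cheaper to store and to learn. Within L\'evy distance $\eps$, a regular distribution on $[0,1]$ takes $\tilde\Theta(\eps^{-0.5})$ bits and $\tilde\Theta(\eps^{-2.5})$ pricing queries, against $\tilde\Theta(\eps^{-1})$ and $\tilde\Theta(\eps^{-3})$ in general. One of their motivations was to learn optimal auctions. We show that in multi-item auctions regularity reduces both costs from exponential to nearly linear in the number of items.

\paragraph{Describing Jointly Regular Distributions}
A seller has $m$ items and faces $n$ additive bidders. Their value vectors $v\in\R^m_+$ are drawn independently from $F_1,\dots,F_n$. Let $\OPT$ be the supremum of the revenue over all randomized auctions with nonnegative payments that are Bayesian incentive compatible (BIC) and interim individually rational (IR). Two conventions are needed.

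\begin{itemize}
\item \textbf{Unit of money.} We assume that no price for the grand bundle earns more than $1$ from any one bidder:
\begin{equation}\label{eq:unit}
\Pr[\|v\|_1\ge h]\le 1/h \qquad\text{for all } h>0 .
\end{equation}
We write $\Reg$ for the class of jointly regular distributions on $\R^m_+$ that satisfy \eqref{eq:unit}. If the unit is chosen so that some such price earns $\Omega(1)$, our additive guarantees are also multiplicative.

\item \textbf{Approximation.} For $\eps,\delta\in(0,1)$, an auction is \emph{$(\eps,\delta)$-optimal} if the following hold under truthful bidding. Its revenue is at least $\OPT-\eps$. It is interim IR. No type $v\in\R^m_+$ gains more than $\delta(1+\|v\|_1)$ in interim utility by misreporting. All payments lie in $[0,H]$, where $H=12n^3/\eps$.
\end{itemize}

Approximate incentive compatibility is the usual requirement when the prior is not known exactly \cite{GW21,BCD20}. The bound $H$ does not depend on $\delta$. It stops an auction from earning its revenue by overcharging rare, very high types.

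\begin{definition}
A class $\mathcal C$ can be described with $B$ bits for the parameters $(n,\eps,\delta)$ if there is an encoder from $\mathcal C$ to $\{0,1\}^B$ and a decoder that, for all $F_1,\dots,F_n\in\mathcal C$, maps their $n$ encodings to an $(\eps,\delta)$-optimal auction.
\end{definition}

Each bidder is encoded without reference to her competitors. Our main result is the following.

\begin{theorem}\label{thm:main}
For all $n,\eps,\delta$, the class $\Reg$ can be described with $O_{n,\eps,\delta}(m)$ bits. The auction can be decoded and run in time $O_{n,\eps,\delta}(1)\cdot\mathrm{poly}(m)$. If $\eps$ and $\delta$ are below an absolute constant, then $\Omega(m)$ bits are necessary.
\end{theorem}

General distributions require $2^{\Omega(m)}$ bits, already for one bidder with $\|v\|_1\le 1$ (Theorem~\ref{thm:lower}). Our bounds concern the dependence on $m$. The constants we obtain are very large: they are towers of exponentials of constant height in $n/(\eps\delta)$.

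The description is simple. We pick a constant number of \emph{anchor} items at random, and for each item we store the rounded joint distribution of its value and the values of the anchors. All other correlations are discarded. The reason this suffices is that a jointly regular vector is close to $(\theta+z)/\tau$, where the pair $(\theta,\tau)$ takes constantly many values and $z$ is independent of that pair. The coordinates of $z$ may depend on each other in a complicated way, but we show that this dependence is worth almost nothing to the seller.

\paragraph{Application: Pricing Query Complexity}
A \emph{pricing query} \cite{PSTW23a} to a bidder offers a lottery $x\in[0,1]^m$ at a price $p$. A fresh vector $v$ is drawn from her distribution, and the seller sees only whether $v\cdot x\ge p$. The seller never observes a value and never questions the same draw twice.

\begin{theorem}\label{thm:queries}
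For all $F_1,\dots,F_n\in\Reg$, an $(\eps,\delta)$-optimal auction can be learned with probability $0.99$ from $O_{n,\eps,\delta}(m\log^2 m)$ pricing queries, in time polynomial in $m$. Each query involves $O_{n,\eps,\delta}(1)$ items. If $\eps$ and $\delta$ are below an absolute constant, then $\Omega(m)$ queries are necessary, and general distributions require $2^{\Omega(m)}$ queries.
\end{theorem}

\paragraph{Application: A Single Buyer}
With one buyer the incentive constraints can be met exactly. A \emph{menu} is a closed set of lotteries with prices, including the empty lottery at price $0$. The buyer picks her favorite option, breaking ties in favor of the seller.

\begin{corollary}\label{cor:single}
For one buyer with $F\in\Reg$, a menu with revenue at least $\OPT-\eps$ can be described with $O_\eps(m)$ bits and learned with probability $0.99$ from $O_\eps(m\log^2m)$ pricing queries. It has $O_\eps(1)$ distinct prices, and the buyer's choice can be computed in polynomial time.
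\end{corollary}

\paragraph{Why Not L\'evy Distance?}
One might try to approximate the value of every lottery in L\'evy distance. This is too weak. Let $v_i=(w+z_i)/m$, where $w,z_1,\dots,z_m$ are independent and uniform on $[0,1]$, and let $v'_i=(w+1/2)/m$. For every lottery, the L\'evy distance between its two value distributions tends to $0$ as $m$ grows. The optimal revenue for $v'$ is $9/16$. For $v$, offer any fraction $y$ of the items at price $y-y^2/4$. In the limit the buyer's utility is $wy-y^2/4$, she takes $y=\min\{2w,1\}$, and the revenue is $7/12>9/16$.

Approximation in Prokhorov distance does suffice for bounded values \cite{BCD20}, but it asks for more than the seller needs. If the items come in pairs with identical values, a Prokhorov approximation has to record most of the pairing. Our description does not.

\paragraph{Related Work}
Pricing queries have been studied for one buyer and one item \cite{PSTW23a,PSTW23b,TWZ26}, for uniform pricing with several buyers \cite{CJLZ25}, and for item pricing with a unit-demand buyer whose values are independent \cite{TW25}. Castiglioni, Lunghi and Marchesi \cite{CLM26} learn multivariate CDFs and fixed-price mechanisms. We know of no earlier bound polynomial in $m$ on the pricing query complexity of optimal auctions with correlated values.

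Dughmi, Han and Nisan \cite{DHN14} proved that nearly optimal mechanisms for a correlated unit-demand buyer need exponentially many bits in any description language. Our lower bound for general distributions is a simple additive version of theirs. Polynomially many samples suffice for independent items \cite{GW21}, and there are extensions to graphical models \cite{BCD20} and topic models \cite{CD22}. On the computational side, Cai, Daskalakis and Weinberg \cite{CDW12} find the optimal auction in time polynomial in the number of types, which here would be exponential in $m$. The closest result is the approximation scheme of Cai and Huang \cite{CH13} for independent items with monotone hazard rate (MHR), when the bidders are constant in number or identically distributed. Their class and ours are incomparable. They isolate a few large items and extract the whole surplus of the rest, which is not possible in the example above. Armstrong \cite{Arm99} studied a many-product monopolist under the assumption that values consist of a common factor and independent noise.

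We use several known ideas. Concentration comes from the isoperimetric inequality of Lee and Vempala \cite{LV24}. We find a gap in the covariance spectrum by pigeonhole, as in strong regularity lemmas \cite{AFKS00}. The random anchors follow the pinning argument of \cite{Mon08,RT12}; see \cite{AL26} for recent work on the approximate independence of log-concave marginals. Our auction restricts the aggregate of a bidder's reports across items, as in the linking mechanism of Jackson and Sonnenschein \cite{JS07}.

\section{Description Complexity of Jointly Regular Distributions}

We begin with the lower bounds, for which one buyer is enough.

\begin{theorem}\label{thm:lower}
There is a family of $2^{\Omega(m)}$ distributions in $\Reg$, and a family of $2^{2^{\Omega(m)}}$ general distributions with $\|v\|_1\le1$, with the following property. If $\eps$ and $\delta$ are below an absolute constant and all other bidders have value $0$, then no auction is $(\eps,\delta)$-optimal for two members of the same family.
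\end{theorem}

\begin{proof}
We first pass from auctions to menus by the standard discounting argument \cite{BBHM08}. Bidders with value $0$ pay nothing. Let $(x(v),p(v))$ be the expected outcome of the remaining bidder. Form the menu of all these outcomes and their limits, with prices multiplied by $1-\eta$. If type $v$ picks the option that comes from $(x',p')$, then
\[
v\cdot x'-(1-\eta)p'\ge v\cdot x(v)-(1-\eta)p(v),\qquad
v\cdot x(v)-p(v)\ge v\cdot x'-p'-\delta(1+\|v\|_1).
\]
Adding these gives $p'\ge p(v)-\delta(1+\|v\|_1)/\eta$. All types below have $\|v\|_1\le 2$, so with $\eta=\sqrt\delta$ the menu loses $O(\sqrt\delta)$ in revenue. It remains to show that no menu is within $\zeta=1/400$ of optimal for two members of a family.

We may assume that $m$ is even. Greedily choose $N=2^{\Omega(m)}$ sets of $m/2$ items such that $|T'\setminus T|\ge m/10$ for any two of them. This is possible because each chosen set excludes at most $\sum_{k<m/10}\binom{m/2}{k}^2\le 2^{0.73m}$ sets.

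\emph{Regular distributions.} For a chosen set $T$, let $v=\frac2m(w\one_T+\frac14\one_{T^c})$ with $w$ uniform on $[0,1]$. This distribution is uniform on a segment and lies in $\Reg$. Selling $T$ at $1/2$ and $T^c$ at $1/4$ earns $1/2$. Given a menu, let $y_1(w)$ and $y_2(w)$ be the average allocations of type $w$ on $T$ and on $T^c$, and let $u(w)$ be her utility. Then $u'=y_1$ almost everywhere, and the revenue is
\[
\int_0^1\Big((2w-1)y_1+\tfrac14y_2\Big)dw-u(0)\ \le\ \frac12-u(0)-\frac14\int_0^{3/8}(y_1+1-y_2)\,dw .
\]
Suppose the revenue is at least $1/2-\zeta$. Then $u(3/8)\le4\zeta$. Also, some $w\le3/8$ picks an option with $y_1+1-y_2\le11\zeta$, whose price is at most $\frac38y_1+\frac14y_2$. For another chosen set $T'$, the type $w=3/8$ values this option at no less than $\frac14y_2+\frac1{40}-\frac18(1-y_2)$. Her utility is thus at least $\frac1{40}-5\zeta>4\zeta$, so the menu is not within $\zeta$ of optimal for $T'$.

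\emph{General distributions.} Let $T_1,\dots,T_N$ be the chosen sets. For $h\in\{4/5,1\}^N$, let $v=\frac2mh_k\one_{T_k}$ with $k$ uniform. Offering each $T_k$ at price $h_k$ extracts the full value, because each type values the other sets at no more than $4/5$. In any menu, suppose that the low type on $T_k$ pays $4/5-\ell$. She then receives at least a $1-5\ell/4$ fraction of $T_k$, so the high type on $T_k$ has utility at least $1/5-\ell/4$. The two types together therefore pay at least $1/5$ less than their values. If $h$ and $h'$ differ in $N/4$ positions or more, the losses of the menu on the two distributions add up to at least $1/20$. There are $2^{\Omega(N)}$ strings at such pairwise distances.
\end{proof}

The rest of this section proves the upper bound. Section~\ref{sec:cap} removes the heavy tails. Section~\ref{sec:sketch} defines the description and proves its properties. Section~\ref{sec:lp} bounds $\OPT$ by a linear program that depends only on the descriptions, and Section~\ref{sec:auction} turns a solution of that program into an auction.

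We use three published facts. A random vector is log-concave if it has a log-concave density on some affine subspace; affine images of such vectors are again log-concave.
\begin{itemize}
\item \emph{Borell's inequality} \cite{Bor75}. If $F$ is jointly regular, $\Omega_0,\Omega_1$ are convex sets of positive probability and $0<\eta<1$, then
\begin{equation}\label{eq:borell}
F\big((1-\eta)\Omega_0+\eta\Omega_1\big)\ge\Big(\frac{1-\eta}{F(\Omega_0)}+\frac{\eta}{F(\Omega_1)}\Big)^{-1}.
\end{equation}
\item \emph{One-dimensional bounds} \cite{BP65}. A log-concave variable $X\ge0$ is MHR, and so for all $c>0$,
\begin{equation}\label{eq:mhr}
\Pr[X\ge\E X]\ge1/e,\qquad \Pr[X<c\,\E X]\le c,\qquad \E X^2\le2(\E X)^2 .
\end{equation}
\item \emph{Concentration.} A log-concave vector $z$ with covariance $\Sigma$ has Cheeger constant $\Omega((\operatorname{tr}\Sigma^2)^{-1/4})$ \cite{LV24}. Hence $1$-Lipschitz functions of $z$ have exponential tails at scale $O((\operatorname{tr}\Sigma^2)^{1/4})$ \cite{GM83}. By a union bound, any $N$ such functions satisfy
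\begin{equation}\label{eq:lv}
\E\max_{k\le N}|h_k(z)-\E h_k(z)|=O\big((\operatorname{tr}\Sigma^2)^{1/4}\log(2N)\big).
\end{equation}
\end{itemize}

\subsection{Bounding the payments}\label{sec:cap}

Types of tiny probability can account for a constant fraction of the revenue, and no short description can locate them. The next lemma shows that one high price for the grand bundle collects nearly all of their contribution.

\begin{lemma}\label{lem:cap}
If $F_1,\dots,F_n\in\Reg$, then $\OPT\le2n$. Moreover, some BIC and IR auction has revenue at least $\OPT-\eps/3$ and all interim payments in $[0,H]$.
\end{lemma}

\begin{proof}
Take any BIC and IR auction. Fix a bidder with support $\Omega$, interim allocation $x$, interim payment $p$ and interim utility $u$. Define
\[
g(v)=\|v\|_1-u(v)=v\cdot(\one-x(v))+p(v),\qquad q(h)=\Pr[g\ge h].
\]
The function $g$ is concave and $p\le g\le\|v\|_1$. In particular $q(h)\le1/h$.

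\paragraph{Step 1: revenue from the tail.} Let $v'=(1-\eta)v+\eta w$, where $v,w\in\Omega$ and $g(v)\ge h$. Since $w\ge0$, and since type $v$ does not gain by reporting $v'$,
\[
g(v')-\eta p(v')\ge(1-\eta)\big[v\cdot(\one-x(v'))+p(v')\big]\ge(1-\eta)h .
\]
In other words, $g_\eta:=g+\frac{\eta}{1-\eta}(g-p)$ is at least $h$ on the set $(1-\eta)\{g\ge h\}+\eta\Omega$. Note that $g\le g_\eta\le g/(1-\eta)$. By \eqref{eq:borell},
\[
\Pr[g<h\le g_\eta]\ge\frac{q(h)}{1-\eta+\eta q(h)}-q(h)\ge\eta\,q(h)(1-q(h)).
\]
Integrate over $h\in[h_0,h_1]$, where $h_0>0$. The left side becomes at most $\frac\eta{1-\eta}\E[g-p;\ (1-\eta)h_0\le g<h_1]$. Dividing by $\eta$ and letting $\eta\to0$ gives
\[
\E[g-p;\ h_0\le g<h_1]\ge\int_{h_0}^{h_1}q(1-q)\,dh .
\]
We also have $\E[g;\ h_0\le g<h_1]\le h_0q(h_0)+\int_{h_0}^{h_1}q\,dh$. Subtracting and letting $h_1\to\infty$,
\begin{equation}\label{eq:tail}
\E[p;\ g\ge h_0]\le h_0q(h_0)+\int_{h_0}^\infty q^2\,dh\le h_0q(h_0)+1/h_0 .
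\end{equation}
Taking $h_0=1$ and using $p\le g$ gives $\E p\le2$. Hence $\OPT\le2n$.

\paragraph{Step 2: capping.} Give every type with $g\ge H$ the outcome $(\one,H)$, and leave the other types unchanged. Call this interim rule $(x^c,p^c)$. A type weakly prefers $(\one,H)$ to her old outcome exactly when $g\ge H$, so the rule is incentive compatible and IR. Its payments are at most $H$, and $\E p^c\ge\E p-1/H$ by \eqref{eq:tail}.

\paragraph{Step 3: feasibility.} Do this for all bidders and let $\eta=n^2/H$. With probability $1-\eta$, give all items to the first bidder with $g\ge H$, or run the original auction if there is no such bidder. With probability $\eta$, give all items to a uniformly random bidder. Type $v$ then receives item $i$ with probability at least
\[
(1-\eta)x_i^c(v)-n/H+\eta/n=(1-\eta)x_i^c(v).
\]
Discard items at random to make this an equality, and charge $(1-\eta)p^c$. The resulting auction is BIC and IR. It loses at most $n/H+2n\eta\le\eps/4$ in revenue. Starting from an auction within $\eps/12$ of $\OPT$ proves the lemma.
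\end{proof}

\subsection{Describing a distribution by anchor items}\label{sec:sketch}

Fix an integer $L$ and put
\[
\beta=L^{-3},\qquad\kappa=L^{-1/20}.
\]
We take $L$ just large enough that $\kappa\le c\,\eps\delta/(n^3H)$, for a small absolute constant $c$. From now on $O(\cdot)$ hides only absolute constants, and $O_L(\cdot)$ may depend on $L$. This subsection concerns one distribution $F\in\Reg$.

\paragraph{A log-concave representation.} We use a standard correspondence from convex geometry (cf.\ \cite{Bal88}). Let $\Phi=f^{-1/(d+1)}$. Given $v$, draw $t$ from the Gamma distribution with shape $d+1$ and rate $\Phi(v)$, and let $Y=tv$. The density of $(v,t)$ is proportional to $t^de^{-t\Phi(v)}$, so that of $(Y,t)$ is proportional to $e^{-t\Phi(Y/t)}$. The function $t\Phi(Y/t)$ is convex, being the perspective of $\Phi$. After multiplying $Y$ and $t$ by a common constant, we have
\[
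v=Y/t,\qquad (Y,t)\text{ is log-concave},\qquad \E t=1 .
\]
Let $\mu_i=\E Y_i$. By \eqref{eq:mhr} and Markov's inequality, the grand bundle sells at price $\frac14\sum_i\mu_i$ with probability at least $1/e-1/4$. So \eqref{eq:unit} gives $\sum_i\mu_i\le34$.

\paragraph{Weights and rounding.} Positive weights $\nu_1,\dots,\nu_m$ with sum $1$ are \emph{valid} if $\mu_i\le10^5\nu_i$ for all $i$. They define a Euclidean norm $\|y\|_\nu=(\sum_iy_i^2/\nu_i)^{1/2}$. By Cauchy--Schwarz and \eqref{eq:mhr},
\[
\|y\|_1\le\|y\|_\nu,\qquad\E\|Y\|_\nu^2=O(1).
\]
Let $A=\{0,\frac1L,\frac2L,\dots,L\}$. For $v\in\R^m$, let $\bar v_i$ be the point of $[0,L\nu_i]$ nearest to $v_i$. Let $\pi_i(v)$ be the distribution on two adjacent points of $A$ with mean $\bar v_i/\nu_i$.

A \emph{profile} is a list $\pi=(\pi_1,\dots,\pi_m)$ of distributions on $A$. For a function $h$ on $A$, we write $h(\pi_i)$ for its mean under $\pi_i$. A \emph{statistic} is a function $\sigma(\pi)=\sum_i\nu_i\sigma_i(\pi_i)$ with $\sigma_i:A\to[0,1]$. The distance between two profiles is
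\[
\Delta(\pi,\pi')=\sum_i\nu_i\TV(\pi_i,\pi_i')=\max_\sigma\big(\sigma(\pi)-\sigma(\pi')\big),
\]
where $\TV$ is total variation distance. Note that $\Delta(\pi(v),\pi(v'))\le L\|v-v'\|_1$.

\paragraph{Anchors and states.} Fix a list of anchor items $i_1,\dots,i_r$, with repetitions allowed. The \emph{state} $s\in A^r$ of a bidder with values $v$ is obtained by drawing each $s_l$ independently from $\pi_{i_l}(v)$. There are $K=|A|^r$ states. Let $P$ be the distribution of $s$, and let $P_s$ be the profile $\E[\pi(v)\mid s]$. Its entry $P_{s,i}$ is the conditional distribution of a fresh draw $a_i\sim\pi_i(v)$.

\begin{definition}\label{def:good}
The anchors are \emph{good} if there exist a random variable $J$ with finitely many values and a mean-zero vector $z'$ independent of $J$, both jointly distributed with $(v,s)$, as well as vectors $\theta_j$ and numbers $\tau_j>0$, with the following properties. Writing
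\[
v^\circ=\frac{\theta_J+z'}{\tau_J},\qquad \Pi_j=\E[\pi(v^\circ)\mid J=j],\qquad e_j=\E\big[\|v-v^\circ\|_1+\|v-\bar v\|_1\ \big|\ J=j\big],
\]
and letting $C$ be a sufficiently large absolute constant,
\begin{enumerate}
\item[(a)] $\E\min\{1,e_J\}\le CL^{-1/3}$;
\item[(b)] $\E\,\Delta(P_s,\Pi_J)\le CL^{-2}$;
\item[(c)] every set of at most $3K^2$ statistics satisfies $\E\max_\sigma|\sigma(\pi(v))-\sigma(P_s)|\le CL^{-2}$.
\end{enumerate}
\end{definition}

By (a), the values are close to a shift and rescaling of a single noise vector. By (b), the state predicts a typical item as well as $J$ does. By (c), the state nearly determines sums over the items.

\begin{lemma}\label{lem:anchors}
Let $\nu$ be valid. Put $k_1=1$ and $k_{\ell+1}=(k_\ell L^{13})^4$. Draw $\ell$ uniformly from $\{1,\dots,L^{13}\}$, then $r$ uniformly from $\{0,\dots,k_\ell L^6-1\}$, and then $r$ anchors independently from $\nu$. The anchors are good with probability $1-O(1/L)$.
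\end{lemma}

\begin{proof}
Write $k=k_\ell$ and $k'=k_{\ell+1}$. Note that $\ln K\le kL^7$.

\paragraph{Step 1: a gap in the spectrum.} Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance of $Y$ with respect to $\|\cdot\|_\nu$, padded with zeros. Their sum is $O(1)$. So with probability $1-O(1/L)$ over $\ell$ we have $\sum_{k<l\le k'}\lambda_l\le L^{-12}=\beta^4$. Fix such an $\ell$ and write
\[
Y=\E Y+Y^{\rm top}+Y^{\rm mid}+z .
\]
The last three terms are the projections of $Y-\E Y$ on the eigenvectors with indices in $[1,k]$, $(k,k']$ and $(k',\infty)$. Then $\E\|Y^{\rm mid}\|_\nu\le\beta^2$. The vector $z$ is log-concave with mean zero, and $\sum_{l>k'}\lambda_l^2=O(1/k')$. By \eqref{eq:lv}, any $\exp(O(kL^7))$ functions that are $1$-Lipschitz for $\|\cdot\|_1$, and hence for $\|\cdot\|_\nu$, satisfy
\begin{equation}\label{eq:conc}
\E\max_h|h(z)-\E h(z)|=O\big(k'^{-1/4}kL^7\big)=O(L^{-6}).
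\end{equation}

\paragraph{Step 2: the variable $J$.} Suppose that $\beta\le t\le1/\beta$ and $\|Y^{\rm top}\|_\nu\le1/\beta$. Round $t$ down to a point $\tau$ of the grid $\beta+\beta^3\mathbb Z$. Round $Y^{\rm top}$ to a $\beta^3$-net of the ball of radius $1/\beta$ in the top eigenspace, and let $\theta$ be the rounded point plus $\E Y$. Let $J=(\theta,\tau)$, and write $\theta_J,\tau_J$ for its two entries. In all other cases let $J=\bot$, with $\theta_\bot=0$ and $\tau_\bot=1$.

By \eqref{eq:mhr} and Markov's inequality, $\Pr[J=\bot]=O(\beta)$. The variable $J$ takes $\exp(O(k\log L))\le e^{kL}$ values. If $J\ne\bot$, then
\[
\Big\|v-\frac{\theta_J+z}{\tau_J}\Big\|_1\le\|Y\|_1\Big|\frac1t-\frac1{\tau_J}\Big|+\frac{\|Y-\theta_J-z\|_1}{\tau_J}\le\beta\|Y\|_1+\frac{\beta^3+\|Y^{\rm mid}\|_\nu}{\beta}.
\]
Therefore
\begin{equation}\label{eq:factor}
\E\Big[\Big\|v-\frac{\theta_J+z}{\tau_J}\Big\|_1;\ J\ne\bot\Big]=O(\beta).
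\end{equation}

\paragraph{Step 3: making the noise independent of $J$.} For each value $j$, consider the $\ell_1$ Wasserstein distance between the law of $z$ given $J=j$ and the law of $z$. By Kantorovich duality it equals $\E[h_j(z)\mid J=j]-\E h_j(z)$ for some $1$-Lipschitz $h_j$. By \eqref{eq:conc}, its average over $J$ is $O(L^{-6})$. Using an optimal coupling for each $j$, we obtain a copy $z'$ of $z$ that is independent of $J$ and satisfies $\E\|z-z'\|_1=O(L^{-6})$. Since $\tau_J\ge\beta$, \eqref{eq:factor} gives $\E[\|v-v^\circ\|_1;\ J\ne\bot]=O(\beta)$.

Next, $(v_i-L\nu_i)^+\le v_i^2/(L\nu_i)$, so $\|v-\bar v\|_1\le\|Y\|_\nu^2/(Lt^2)$. The event that $J\ne\bot$ and $\tau_J\ge L^{-1/3}$ is determined by $J$ and has probability $1-O(L^{-1/3})$. On this event $\|v-\bar v\|_1\le L^{-1/3}\|Y\|_\nu^2$. This proves (a).

\paragraph{Step 4: $J$ determines the statistics.} For a statistic $\sigma$ and a value $j\ne\bot$, the function $z\mapsto\sigma(\pi((\theta_j+z)/\tau_j))$ is $L^4$-Lipschitz and has mean $\sigma(\Pi_j)$. Apply \eqref{eq:conc} to these functions for all pairs $(\sigma,j)$, and use \eqref{eq:factor} and $\Pr[J=\bot]=O(\beta)$. It follows that any $\exp(O(kL^7))$ statistics satisfy
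\begin{equation}\label{eq:stat}
\E\max_\sigma|\sigma(\pi(v))-\sigma(\Pi_J)|=O(L^{-2}).
\end{equation}
Let $P_{s,j}=\E[\pi(v)\mid s,J=j]$. For each pair $(s,j)$, choose a statistic $\sigma^{s,j}$ that attains $\Delta(P_{s,j},\Pi_j)$. Statistics are linear, so \eqref{eq:stat} gives
\begin{equation}\label{eq:psj}
\E\,\Delta(P_{s,J},\Pi_J)=\E\big[\sigma^{s,J}(\pi(v))-\sigma^{s,J}(\Pi_J)\big]=O(L^{-2}).
\end{equation}

\paragraph{Step 5: the anchors replace $J$.} Extend the list to $kL^6$ independent anchors. For every such list, the chain rule for mutual information gives
\[
\sum_{r=0}^{kL^6-1}I(J;s_{r+1}\mid s_1,\dots,s_r)\le kL .
\]
Averaging over $r$ and the anchors shows that $\sum_i\nu_iI(J;a_i\mid s)$ has mean at most $L^{-5}$. With probability at least $1-1/L$ it is at most $L^{-4}$. In that case the inequalities of Pinsker and Jensen give $\E\,\Delta(P_s,P_{s,J})\le L^{-2}$. Together with \eqref{eq:psj} this proves (b). Finally, (b) and \eqref{eq:stat} imply (c).
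\end{proof}

\begin{definition}\label{def:sketch}
A \emph{sketch} consists of weights $\nu$, a list of anchors, a distribution $\hP$ on states, and a profile $\hP_s$ for each state. It is \emph{accurate} for $F$ if the weights are valid, the anchors are good, and for every item $i$ the distribution $\hP(s)\hP_{s,i}(a)$ is within total variation $\beta$ of the distribution of $(s,a_i)$.
\end{definition}

For an accurate sketch $\TV(P,\hP)\le\beta$, and the triangle inequality gives $\E\,\Delta(P_s,\hP_s)\le2\beta$. So (b) and (c) also hold with $\hP_s$ in place of $P_s$, after increasing $C$ by one.

\subsection{A linear program on the sketches}\label{sec:lp}

Suppose that we have a sketch of each bidder. We omit the bidder's index from her weights, states and variables. The program has three kinds of variables.
\begin{itemize}
\item \emph{Tables.} For each item $i$, a table takes one pair $(s,a)$ from every bidder and returns $n$ winning probabilities with sum at most $1$. We write $\hx_i(s,a)$ for a bidder's winning probability when every other bidder's pair is drawn independently from that bidder's sketch. This is linear in the table.
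\item \emph{Prices.} Each bidder has a price $p_s\in[0,H]$ for each state.
\item \emph{Potentials.} For each bidder, item $i$ and pair of states $s,s'$, there are functions $\phi_i^{s,s'},\psi_i^{s,s'}:A\to[0,L]$ such that
\begin{equation}\label{eq:pot}
\phi_i^{s,s'}(a)+\psi_i^{s,s'}(a')\ge a\,\hx_i(s',a')\qquad\text{for all }a,a'\in A .
\end{equation}
\end{itemize}
For a profile $\pi$, put
\[
\phi^{s,s'}(\pi)=\sum_i\nu_i\phi_i^{s,s'}(\pi_i),\qquad
\psi^{s,s'}(\pi)=\sum_i\nu_i\psi_i^{s,s'}(\pi_i),\qquad
\chi^s(\pi)=\sum_i\nu_i\,\E_{a\sim\pi_i}[a\,\hx_i(s,a)].
\]
Each of these is $L$ times a statistic. The quantity $U_s=\chi^s(\hP_s)-p_s$ plays the role of the utility of state $s$. Given a set $\G$ of states for each bidder, we require for all $s\in\G$ and all $s'$ that
\begin{equation}\label{eq:ic}
U_s\ge-\kappa,\qquad U_s\ge\phi^{s,s'}(\hP_s)+\psi^{s,s'}(\hP_{s'})-p_{s'}-\kappa .
\end{equation}
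The second inequality says that state $s$ gains little by imitating $s'$, however she couples her values with her reports item by item. The objective is to maximize the sum over bidders of $\sum_s\hP(s)p_s$. The decoder solves this linear program for every choice of sets with $\hP(\G)\ge1-\kappa$ and keeps the best solution. We call its value $\mathrm{LP}$.

\begin{lemma}\label{lem:lp}
If all sketches are accurate, then $\mathrm{LP}\ge\OPT-\eps/2$.
\end{lemma}

\begin{proof}
We build a solution from the auction of Lemma~\ref{lem:cap}. Fix a bidder, let $x,p,u$ be her interim allocation, payment and utility, and take $J,z'$ from Definition~\ref{def:good}. A \emph{contract} consists of a price and, for each item, a nondecreasing function $y_i:[0,1]\to[0,1]$. This function maps the rank of the bidder's value for the item to a winning probability. All quantile functions below are nondecreasing, and integrals are over $[0,1]$.

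\paragraph{Step 1: a contract for each value of $J$.} Put
\[
\bar x_j=\E[x(v)\mid J=j],\qquad \bar p_j=\E[p(v)\mid J=j],\qquad w_j=\E[z'\cdot x(v)\mid J=j].
\]
Let $Z_i$ be the quantile function of $z'_i$, so that $\int Z_i=0$. Let $x^*_{j,i}$ be the quantile function of $x_i(v)$ given $J=j$. By the rearrangement inequality, $\sum_i\int Z_ix^*_{j,i}\ge w_j^+:=\max\{w_j,0\}$. So there is an $\alpha_j\in[0,1]$ for which the functions $y_{j,i}=(1-\alpha_j)\bar x_{j,i}+\alpha_jx^*_{j,i}$ satisfy $\sum_i\int Z_iy_{j,i}=w_j^+$. Contract $j$ is $(y_j,\bar p_j)$.

Given $J=j$, the quantile function of $v_i^\circ$ is $Q_{j,i}=(\theta_{j,i}+Z_i)/\tau_j$. Define $V_j(y)=\sum_i\int Q_{j,i}y_i$. Then
\begin{equation}\label{eq:value}
V_j(y_{j'})=\big(\theta_j\cdot\bar x_{j'}+w_{j'}^+\big)/\tau_j .
\end{equation}
Suppose that $e_j<\infty$. Draw $(v,z')$ given $J=j$, and a second pair $(v'',z'')$ given $J=j'$. Under any coupling of the two pairs, incentive compatibility gives
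\[
\E[u(v)\mid J=j]\ge\E\Big[\frac{\theta_j+z'}{\tau_j}\cdot x(v'')\Big]-\bar p_{j'}-e_j .
\]
Since $z'$ and $z''$ have the same law, there is a coupling with $z'=z''$, and under it $\E[z'\cdot x(v'')]=w_{j'}$. Under the independent coupling this mean is $0$. Taking the better of the two, we get $\E[u(v)\mid J=j]\ge V_j(y_{j'})-\bar p_{j'}-e_j$. By IR and \eqref{eq:value} we also have $0\le\E[u(v)\mid J=j]\le V_j(y_j)-\bar p_j+e_j$. Hence
\begin{equation}\label{eq:jic}
\max\Big\{0,\ \max_{j'}\big(V_j(y_{j'})-\bar p_{j'}\big)\Big\}\le V_j(y_j)-\bar p_j+2e_j .
\end{equation}

\paragraph{Step 2: a contract for each state.} Let $y_s=\E[y_J\mid s]$ and $p_s=\E[\bar p_J\mid s]$. For states of probability zero we use the unconditional law of $J$, here and in Step 3. Let $\hat Q_{s,i}$ be the quantile function of $\nu_ia$ with $a\sim\hP_{s,i}$. Put $\hat V_s(y)=\sum_i\int\hat Q_{s,i}y_i$ and $W_s=\sum_i\int\hat Q_{s,i}$. The regret of state $s$ under contract $j$ is
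\[
R(s,j)=\max\Big\{0,\ \max_{j'}\big(\hat V_s(y_{j'})-\bar p_{j'}\big)\Big\}-\big(\hat V_s(y_j)-\bar p_j\big)\ \in[0,W_s+H].
\]
The $L_1$ distance between quantile functions is the Wasserstein distance. Clipping $v^\circ$ moves it by at most $\|v^\circ-\bar v\|_1$, and rounding moves it by at most $1/L$ more. So for every contract $y$,
\[
|\hat V_s(y)-V_j(y)|\le\sum_i\int|\hat Q_{s,i}-Q_{j,i}|\le L\,\Delta(\hP_s,\Pi_j)+1/L+e_j .
\]
With \eqref{eq:jic}, (a) and (b), this gives $\E\min\{1,R(s,J)\}=O(L^{-1/3})$.

Let $\G$ consist of the states of positive probability with $W_s\le L^{1/10}$ and $\E[R(s,J)\mid s]\le\kappa/2$. By \eqref{eq:unit},
\[
\E W_s\le\E\min\{\|v\|_1,L\}+2L\beta=O(\log L).
\]
When $W_s\le L^{1/10}$ we have $R\le2L^{1/10}\min\{1,R\}$, since $H\le L^{1/10}$. Two applications of Markov's inequality give
\[
\Pr[s\notin\G]=O(L^{-1/10}\log L)+O(L^{1/10-1/3}/\kappa)\le\kappa/2 .
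\]
Thus $\hP(\G)\ge1-\kappa$. Each contract $(y_{s'},p_{s'})$ is an average of the contracts of Step 1. So for all $s\in\G$ and all $s'$,
\begin{equation}\label{eq:sic}
\max\{0,\ \hat V_s(y_{s'})-p_{s'}\}\le\hat V_s(y_s)-p_s+\kappa/2 .
\end{equation}

\paragraph{Step 3: the tables.} Fix an item $i$. Given $J=j$, couple $v$ with a uniform rank $\rho\in[0,1]$ so that $x_i(v)=x^*_{j,i}(\rho)$. The table processes each bidder's pair $(s,a)$ as follows.
\begin{enumerate}
\item Draw $\rho$ uniformly from the interval on which $\hat Q_{s,i}=\nu_ia$. If $\hP_{s,i}(a)=0$, draw it from $[0,1]$.
\item Draw $j$ from the law of $J$ given $s$. With probability $1-\alpha_j$, redraw $\rho$ uniformly from $[0,1]$.
\item Draw a type from the law of $v$ given $J=j$ and rank $\rho$.
\end{enumerate}
The table then allocates item $i$ as the auction of Lemma~\ref{lem:cap} would on these $n$ types.

If $s\sim P$ and $a\sim\hP_{s,i}$, then $\rho$ is uniform and independent of $j$, so the simulated type has the bidder's true distribution. If all other bidders' pairs were drawn in this way, a bidder would win with probability equal to the average of $y_{s,i}$ over the interval of $a$. Drawing their states from $\hP$ instead changes this probability by at most $n\beta$. So $\hx_i(s,a)$ is within $n\beta$ of that average, and
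\begin{equation}\label{eq:own}
U_s\ge\hat V_s(y_s)-p_s-nL\beta .
\end{equation}

\paragraph{Step 4: the potentials.} Let $(a,a')$ be any coupling of $\hP_{s,i}$ and $\hP_{s',i}$. Draw $\rho'$ uniformly from the interval of $a'$. Then $\rho'$ is uniform on $[0,1]$, and the rearrangement inequality gives
\[
\nu_i\,\E[a\,\hx_i(s',a')]\le\E[\nu_ia\,y_{s',i}(\rho')]+\nu_inL\beta\le\int\hat Q_{s,i}\,y_{s',i}+\nu_inL\beta .
\]
By duality for the transportation problem, there are potentials satisfying \eqref{eq:pot} whose means add up to the maximum of $\E[a\,\hx_i(s',a')]$ over couplings. They can be taken in $[0,L]$. To see this, shift them in opposite directions so that $\min\psi_i^{s,s'}=0$, lower $\phi_i^{s,s'}$ as far as \eqref{eq:pot} allows, and then truncate $\psi_i^{s,s'}$ at $L$. Summing over the items,
\[
\phi^{s,s'}(\hP_s)+\psi^{s,s'}(\hP_{s'})\le\hat V_s(y_{s'})+nL\beta .
\]
Since $2nL\beta\le\kappa/2$, this inequality together with \eqref{eq:sic} and \eqref{eq:own} gives \eqref{eq:ic}. Finally, $\sum_s\hP(s)p_s\ge\E p(v)-\beta H$ for each bidder. The objective is therefore at least $\OPT-\eps/3-n\beta H\ge\OPT-\eps/2$.
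\end{proof}

\subsection{From the linear program to an auction}\label{sec:auction}

The program rules out only those deviations whose reports have the expected distribution on every item. An auction cannot check this item by item. It turns out to be enough to check $K$ sums over the items.

Fix the decoder's solution. A \emph{message} of a bidder is either ``out'' or a pair $(s',\pi')$ of a state and a profile such that
\begin{equation}\label{eq:budget}
\psi^{s,s'}(\pi')\le\psi^{s,s'}(\hP_{s'})+\kappa\qquad\text{for all states }s .
\end{equation}
The \emph{nominal utility} of $(s',\pi')$ for type $v$ is $\sum_iv_i\,\hx_i(s',\pi'_i)-p_{s'}$, and that of ``out'' is $0$. A message with the highest nominal utility can be found by solving one linear program per state.

\begin{lemma}\label{lem:honest}
Suppose that the bidder's sketch is accurate. Draw $v\sim F$ and its state $s$. With probability at least $1-2\kappa$, the pair $(s,\pi(v))$ is a message, and its nominal utility is within $6\kappa$ of the highest.
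\end{lemma}

\begin{proof}
Consider the event that all of the following hold: $s\in\G$; $\|v-\bar v\|_1\le\kappa$; and each of the at most $3K^2$ functions $\phi,\psi,\chi$ takes values within $\kappa$ of each other at $\pi(v)$ and $\hP_s$. The first condition fails with probability at most $\kappa+\beta$. The second fails with probability $O(L^{-1/3}/\kappa)$, because $\E\min\{1,\|v-\bar v\|_1\}\le\E\min\{1,e_J\}$ by Jensen's inequality. The third fails with probability $O(L^{-1}/\kappa)$, by (c). The total is at most $2\kappa$.

On this event $(s,\pi(v))$ satisfies \eqref{eq:budget}. Every $a$ in the support of $\pi_i(v)$ has $v_i\ge\nu_i(a-1/L)$. So the nominal utility of $(s,\pi(v))$ is at least
\[
\chi^s(\pi(v))-1/L-p_s\ge U_s-2\kappa .
\]
Now take any message $(s',\pi')$. Average \eqref{eq:pot} over independent $a\sim\pi_i(v)$ and $a'\sim\pi_i'$, and sum over the items with weights $\nu_i$. This bounds the nominal utility of $(s',\pi')$ by
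\[
\|v-\bar v\|_1+\phi^{s,s'}(\pi(v))+\psi^{s,s'}(\pi')-p_{s'}
\le\phi^{s,s'}(\hP_s)+\psi^{s,s'}(\hP_{s'})-p_{s'}+3\kappa\le U_s+4\kappa,
\]
where we used \eqref{eq:budget} and then \eqref{eq:ic}. The message ``out'' gives $0\le U_s+\kappa$.
\end{proof}

\paragraph{The auction.} With probability $3n^2\kappa$, give all items to a uniformly random bidder for free. Otherwise proceed as follows.
\begin{enumerate}
\item For each bidder, draw a state $s$ from her report $v$. If $(s,\pi(v))$ is a message within $6\kappa$ of the highest nominal utility for $v$, submit it on her behalf. If not, submit a message with the highest nominal utility.
\item For a bidder with message $(s',\pi')$, draw $a'_i\sim\pi'_i$ and enter $(s',a'_i)$ in the table of item $i$. For a bidder who is out, enter an arbitrary fixed pair.
\item Allocate each item by its table, discarding items won by bidders who are out. Charge each remaining bidder $(p_{s'}-6\kappa)^+$.
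\end{enumerate}

\begin{lemma}\label{lem:auction}
If all sketches are accurate, this auction is $(\eps,\delta)$-optimal.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:honest}, the pair that a truthful bidder enters in the table of item $i$ is within total variation $2\kappa+\beta\le3\kappa$ of the distribution in her sketch. So against truthful opponents, any message $(s',\pi')$ wins item $i$ with probability within $3n\kappa$ of $\hx_i(s',\pi'_i)$.

A truthful report always leads to a message within $6\kappa$ of the highest nominal utility, and the rebate in the last step is at most $6\kappa$. Hence no type $v$ gains more than $12\kappa+6n\kappa\|v\|_1\le\delta(1+\|v\|_1)$ by misreporting.

The message of a truthful bidder has nominal utility at least $-6\kappa$. After the rebate, her actual expected utility from it is at least $-3n\kappa\|v\|_1$. The free lottery adds $3n\kappa\|v\|_1$, so the auction is interim IR.

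Payments lie in $[0,H]$. By Lemma~\ref{lem:lp} and the choice of $\kappa$, the revenue is at least
\[
(1-3n^2\kappa)(\mathrm{LP}-3n\kappa H-6n\kappa)\ge\mathrm{LP}-O(n^3H\kappa)\ge\OPT-\eps. \qedhere
\]
\end{proof}

\paragraph{Putting it all together}
It remains to count bits. Let $\tilde\nu_i$ be the least number of the form $2^{b}/m$, with $b\ge0$ an integer, that is at least $\mu_i$. These numbers add up to at most $69$, so normalizing them gives valid weights. Their exponents add up to $O(m)$ and can be written in unary.

By Lemma~\ref{lem:anchors} there is a good list of $O_L(1)$ anchors, which takes $O_L(\log m)$ bits. The distribution $P$ and the profiles $P_s$ consist of $O_L(m)$ probabilities. Rounding them to $O_L(1)$ bits each gives an accurate sketch of $O_L(m)$ bits in total.

The decoder solves $O_L(1)$ linear programs of size $O_L(m)$, and the auction solves $O_L(1)$ more when it is run. By Lemma~\ref{lem:auction} the auction is $(\eps,\delta)$-optimal. For the lower bound, the distributions of Theorem~\ref{thm:lower} must receive distinct encodings. This proves Theorem~\ref{thm:main}.

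\section{Pricing Query Complexity of Learning an Optimal Auction}

We now construct an accurate sketch from pricing queries. Lemma~\ref{lem:anchors} chooses the anchors from the weights alone. So we only have to find valid weights and estimate the joint distributions of $r+1$ items at a time.

\begin{lemma}\label{lem:weights}
Valid weights can be found with probability $1-1/L$ using $O_L(m\log^2m)$ pricing queries on single items.
\end{lemma}

\begin{proof}
By \eqref{eq:mhr} and Markov's inequality,
\begin{align*}
\Pr[v_i<\mu_i/36]&\le\Pr[Y_i<\mu_i/6]+\Pr[t>6]\le1/3,\\
\Pr[v_i>36\mu_i]&\le\Pr[Y_i>6\mu_i]+\Pr[t<1/6]\le1/3 .
\end{align*}
Offer each item $O(\log(mL))$ times at each of the prices $1/m,2/m,4/m,\dots$ that are at most $1$. Let $\tilde\nu_i$ be the highest price accepted in a majority of its trials, or $1/m$ if there is none. By Hoeffding's inequality, with probability $1-1/L$ every price up to $\mu_i/36$ wins a majority and no price above $36\mu_i$ does, for all $i$. Since $\mu_i/36<1$, this gives
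\[
\mu_i/72\le\tilde\nu_i\le36\mu_i+1/m .
\]
Then $\sum_i\tilde\nu_i\le1225$, and the normalized weights satisfy $\mu_i\le72\cdot1225\,\nu_i\le10^5\nu_i$.
\end{proof}

A pricing query sees only one weighted sum of the values, so it cannot test several items separately. We recover their joint distribution from its Laplace transform.

\begin{lemma}\label{lem:tables}
Given weights and $r=O_L(1)$ anchors, we can find $\hP$ and $(\hP_s)$ meeting the total variation condition of Definition~\ref{def:sketch} with probability $1-1/L$. This takes $O_L(m\log m)$ pricing queries, each on at most $r+1$ items.
\end{lemma}

\begin{proof}
Let $b\in\R^m_+$ be nonzero, and let $\xi$ be exponentially distributed with mean $1$. Offer the lottery $b/\|b\|_\infty$ at the price $\xi/\|b\|_\infty$. The offer is refused with probability
\[
\Pr[v\cdot b<\xi]=\E\,e^{-v\cdot b}.
\]
So $O(\gamma^{-2}\log(1/\gamma'))$ queries estimate $\E e^{-v\cdot b}$ within $\gamma$, with probability $1-\gamma'$.

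For $a\in A$, the probability that $\pi_i(v)$ assigns to $a$ is an $L$-Lipschitz function of $v_i/\nu_i$, and it is constant beyond $L$. It therefore equals $h_a(e^{-v_i/\nu_i})$, where $h_a:[0,1]\to[0,1]$ is $Le^L$-Lipschitz and depends only on $a$ and $L$. For a state $s^*$ we have
\[
\Pr[s=s^*,\ a_i=a]=\E\Big[h_a(e^{-v_i/\nu_i})\prod_{l=1}^rh_{s^*_l}(e^{-v_{i_l}/\nu_{i_l}})\Big],
\]
and $P(s^*)$ is the same expectation without the first factor.

Let $\omega=c'\beta/(K|A|)$ for a small absolute constant $c'$. Replace each $h_a$ by a Bernstein polynomial, of degree large enough that every such product changes by at most $\omega/2$. The product becomes a linear combination of $O_L(1)$ terms $e^{-v\cdot b}$ with coefficients of size $O_L(1)$. Each $b$ is nonnegative and supported on $\{i,i_1,\dots,i_r\}$. There are $O_L(m)$ terms in all. So $O_L(m\log m)$ queries estimate all of these probabilities within $\omega$, with probability $1-1/L$.

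Replace negative estimates by $0$. Normalize the estimates of $P(\cdot)$ to obtain $\hP$. Normalize the estimates of $\Pr[s=s^*,a_i=\cdot\,]$ to obtain $\hP_{s^*,i}$, taking it uniform if they all vanish. For each item, the total variation error of the resulting joint distribution is $O(K|A|\omega)\le\beta/2$. This leaves room to round all entries to $O_L(1)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
For each bidder, find weights by Lemma~\ref{lem:weights}, draw anchors as in Lemma~\ref{lem:anchors}, and apply Lemma~\ref{lem:tables}. All $n$ sketches are accurate with probability $1-O(n/L)\ge0.99$. Lemma~\ref{lem:auction} then gives an $(\eps,\delta)$-optimal auction.

For the lower bounds, draw the first bidder's distribution uniformly from one of the families of Theorem~\ref{thm:lower}, and let all other bidders have value $0$. Once its random choices are fixed, an algorithm that makes $B$ queries has at most $2^B$ possible outputs. Each output is $(\eps,\delta)$-optimal for at most one member of the family. So $2^B$ is at least $0.99$ times the size of the family.
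\end{proof}

\section{Selling to a Single Buyer}

When $n=1$ the winning probabilities $\hx_i$ do not depend on anyone's distribution. We can therefore let the buyer choose her own message.

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Take $\delta=1/2$, obtain an accurate sketch as in Theorem~\ref{thm:main} or Theorem~\ref{thm:queries}, and solve the program of Section~\ref{sec:lp}. For every message $(s',\pi')$, offer the lottery $(\hx_i(s',\pi'_i))_{i\le m}$ at the price $(1-\eps)p_{s'}$. This menu has at most $K+1$ distinct prices, and the buyer's choice is found by solving $K$ linear programs.

On the event of Lemma~\ref{lem:honest}, the message $(s,\pi(v))$ is within $6\kappa$ of optimal at the undiscounted prices. By the discounting argument in the proof of Theorem~\ref{thm:lower}, the buyer then picks an option whose undiscounted price is at least $p_s-6\kappa/\eps$. Using Lemma~\ref{lem:lp} and $\OPT\le2$, the revenue is at least
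\[
(1-\eps)\big(\mathrm{LP}-3\kappa H-6\kappa/\eps\big)\ge(1-\eps)(\OPT-\eps)\ge\OPT-3\eps .
\]
Replacing $\eps$ by $\eps/3$ completes the proof.
\end{proof}

\end{document}
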